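\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\MLP}{\mathrm{MLP}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}

\title{How Wide Must an MLP Be\\ to Absorb Its Skip Connection Approximately?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bias-free residual block $x\mapsto x+\MLP(x)$ with a $\relu^2$, ReGLU, GeGLU or SwiGLU activation never equals a residual-free MLP. We ask how much width brings the two within error $\eps$ on Gaussian inputs in dimension $d$. The exact theory treats these activations alike, but the approximate theory separates them. The width is of order $d/\eps^2$ for $\relu^2$ and ReGLU (once $d\ge\eps^{-2}$), $d\log^2(1/\eps)$ for GeGLU, and $d\log(1/\eps)$ for SwiGLU. The constants do not depend on $d$, and the lower bounds allow arbitrary weights. For SwiGLU the lower bound loses a factor $\log\log(1/\eps)$, which we remove when the weights are polynomially bounded. In particular, at equal width $N$ the residual and residual-free families lie at a positive distance, bounded below in terms of $N/d$ alone.
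\end{abstract}

\section{Introduction}

There are practical reasons to remove skip connections from a transformer. Without them, whole weight matrices become redundant \citep{graef2024,karbevski2025}, and skipless models can now be trained \citep{ji2025}. \citet{mijoski2026} asked whether the removal can leave the function of an MLP block unchanged. For ungated ReLU and GELU they showed that, generically, it costs exactly $d$ extra hidden units. For $\relu^2$, ReGLU, GeGLU and SwiGLU they showed that no finite width is enough, because such an MLP is $O(|x|^2)$ at the origin and the skip is not.

That obstruction sits at one point, far from typical inputs, and its authors note that it does not exclude arbitrarily good approximation. Anyone who retrains a block without its skip needs only a small error. We therefore fix $\MLP_2$ and ask how wide $\MLP_1$ must be for
\begin{equation}\label{eq:absorb}
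\Ex\,\bigl|x+\MLP_2(x)-\MLP_1(x)\bigr|^2\le\eps^2\,\Ex|x|^2,\qquad x\sim\mathcal N(0,I_d).
\end{equation}

\paragraph{Relation to autoencoders and rational approximation.}
The closest quantitative result is due to \citet{shevchenko2023}. They bound the Gaussian reconstruction error of ungated autoencoders with an odd activation and encoder rows of unit norm. Applied to the odd part of $\relu^2$, their bound already gives the $\relu^2$ lower bound below. The norm constraint is harmless there by homogeneity. For GeGLU and SwiGLU the gate norms decide the answer, since units at different scales can cancel to high precision. Our Lemma~\ref{lem:profile} extends their degree-by-degree trace inequality to gated units at arbitrary scales. Flattenings of Hermite tensors are also used for width bounds by \citet{bruna2026}, and \citet{arefin2026} describe the coefficient tensors of gated units.

In one variable, costs of order $\log^2(1/\eps)$ go back to \citet{newman1964}. We borrow two standard tools from that area: the trapezoidal rule on a logarithmic grid \citep{beylkin2010,trefethen2014}, and the fact that Loewner matrices of a rational function have low rank \citep{antoulas1986}. Our lower bounds must also handle units that are not rational, and must rule out savings from sharing units among the $d$ coordinates.

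\paragraph{Contributions.}
We reduce \eqref{eq:absorb} to a problem about a matrix function of one variable, with a loss that depends only on the ratio of width to dimension (Lemma~\ref{lem:profile}). This gives the rate $d/\eps^2$ for $\relu^2$ and ReGLU (Proposition~\ref{prop:homog}). Our main results are the rate $d\log^2(1/\eps)$ for GeGLU (Theorem~\ref{thm:geglu}) and the rate $d\log(1/\eps)$ for SwiGLU, the latter up to a $\log\log$ factor if the weights are unrestricted (Theorem~\ref{thm:swiglu}). They imply a separation at equal width that holds for all weights (Corollary~\ref{cor:equal}). With two blocks, the identity costs only a sum of $d$ and $\log^2(1/\eps)$, up to constants (Proposition~\ref{prop:depth}). The appendices contain the proofs.

\section{Setup}\label{sec:setup}

An MLP of width $n$ is a map
\[
F(x)=W_{\mathrm{down}}\bigl(g(W_{\mathrm{gate}}x)\odot W_{\mathrm{val}}x\bigr)=\sum_{j=1}^n u_j\,(b_j^\top x)\,g(a_j^\top x),\qquad u_j,a_j,b_j\in\R^d .
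\]
The gates $g(z)=z/(1+e^{-z})$, $z\Phi(z)$ and $\relu(z)$ give SwiGLU, GeGLU and ReGLU \citep{shazeer2020}, where $\Phi$ is the normal distribution function. ReGLU with $b_j=a_j$ is $\relu^2$. The \emph{path norm} of $F$ is $\sum_j|u_j||a_j||b_j|$.

We write $\|F\|^2:=d^{-1}\Ex|F(x)|^2$ for $x\sim\mathcal N(0,I_d)$, so that $\|\id\|=1$. We write $\gamma$ for the standard Gaussian measure on $\R$ and $\|\cdot\|_*$ for the nuclear norm. Throughout, $0<\eps\le\frac12$ and $L:=\log(1/\eps)$. The positive constants $c,C$ may change from line to line and are absolute unless we say otherwise.

\paragraph{Problem setup.}
The \emph{price of the skip} $P(d,\eps)$ is the least width of an MLP $F$ with $\|F-\id\|\le\eps$, or $\infty$ if there is none. It controls \eqref{eq:absorb} for every residual block at once.

\begin{lemma}[Price and absorption]\label{lem:price}
For every $\MLP_2$ of width $N$, the least width of an $\MLP_1$ satisfying \eqref{eq:absorb} lies between $P(d,\eps)-N$ and $P(d,\eps)+N$. Some pair of equal width $N$ satisfies \eqref{eq:absorb} if and only if $2N\ge P(d,\eps)$.
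\end{lemma}

\paragraph{The odd part and its profile.}
Following \citet{mijoski2026}, write $g(z)=z/2+E(z)$ with $E$ even. For the three gates above, $E(z)$ is $\frac z2\tanh\frac z2$, $z(\Phi(z)-\frac12)$ and $\frac12|z|$. The odd part of a unit is then $u\,(b^\top x)E(a^\top x)$.

Discard the units with $a_j=0$. Write $a_j=s_je_j$ with $s_j>0$ and $|e_j|=1$, and write $b_j=\beta_je_j+b_j^\perp$ with $b_j^\perp\perp e_j$. The \emph{profile} of $F$ is the $d\times d$ matrix function
\begin{equation}\label{eq:profile}
\varphi(z):=\sum_j u_j\Bigl(\beta_j\,zE(s_jz)\,e_j+G_{s_j}(z)\,b_j^\perp\Bigr)^{\!\top},\qquad G_s(z):=\int_0^zE(st)\,dt .
\end{equation}
All units now share one scalar argument, whatever their gate directions. If $F$ is close to the identity, then $\varphi(z)$ is close to $zI_d$ in the following sense.

\begin{lemma}[Profile inequality]\label{lem:profile}
Let $F$ have width $n\ge1$, and let $B\in\R^{d\times d}$ satisfy $\|B\|_{\mathrm{op}}\le1$. Write $\tr\bigl(B(\varphi(z)-zI_d)\bigr)=f_1z+f^\perp(z)$, with $f^\perp$ orthogonal to $z$ in $L^2(\gamma)$. Then
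\[
\frac{f_1^2}{d}+\frac{\|f^\perp\|_{L^2(\gamma)}^2}{\rho n}\le d\,\|F-\id\|^2,
\]
where $\rho=1$ for $\relu^2$ and $\rho=2$ otherwise.
\end{lemma}

\section{Homogeneous activations: a polynomial price}\label{sec:homog}

For a homogeneous gate the profile is a constant matrix times $z|z|$, and Lemma~\ref{lem:profile} applies directly. Put $\theta:=3\pi/8-1\approx0.178$.

\begin{proposition}[$\relu^2$ and ReGLU]\label{prop:homog}
For every $d\ge1$,
\[
P(d,\eps)\ge\frac{\theta}{\rho}\,(\eps^{-2}-1)\,d .
\]
If $d\ge\eps^{-2}$, then $P(d,\eps)\le2\lceil\eps^{-2}\rceil d$.
\end{proposition}

The $\relu^2$ case is essentially that of \citet{shevchenko2023}. We include it as the point of comparison for the smooth gates.

\section{GeGLU and SwiGLU: two logarithmic prices}\label{sec:smooth}

\begin{theorem}[GeGLU]\label{thm:geglu}
For all $d\ge1$ and $0<\eps\le\frac12$,
\[
c\,d\log^2(1/\eps)\le P(d,\eps)\le C\,d\log^2(1/\eps).
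\]
\end{theorem}

After rescaling, SiLU and GELU have nearly the same graph. Their prices nevertheless have different orders.

\begin{theorem}[SwiGLU]\label{thm:swiglu}
Let $d\ge1$ and $0<\eps\le\frac12$.
\begin{enumerate}
\item[(i)] Some MLP of width at most $(4\log_2(1/\eps)+13)\,d$ and path norm at most $12d/\eps$ satisfies $\|F-\id\|\le\eps$.
\item[(ii)] With no restriction on the weights, $P(d,\eps)\ge c\,dL/\log(2+L)$.
\item[(iii)] For each $A>0$ there is $c_A>0$ such that every MLP with $\|F-\id\|\le\eps$ and path norm at most $d\eps^{-A}$ has width at least $c_A\,dL$.
\end{enumerate}
\end{theorem}

\paragraph{Where the rates come from.}
To pass one coordinate $z$ through the block, we need $\sum_jc_jE(s_jz)\approx1$. A continuum of scales $s$ achieves this exactly, and about $L$ octaves of scales matter. For GELU, discretizing takes about $L$ units per octave. For SiLU, one scale per octave is enough, because the classical duplication formulas for hyperbolic functions make the sum telescope. With $D(z):=z/\sinh z$,
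\begin{equation}\label{eq:dyadic}
E(2^Rz)-\sum_{|j|<R}E(2^jz)-2E(2^{-R}z)=D(2^{-R}z)-D(2^Rz).
\end{equation}

For the lower bounds we integrate the profile against a $k\times k$ array of test functions, which gives a $kd\times kd$ matrix. We choose the tests so that every unit contributes rank at most three, while the identity contributes an invertible matrix. The rank bound is exact, so large weights cannot evade it. For GELU the tests are derivatives of Gaussians. For SiLU the Taylor coefficients of $E$ involve values of the Riemann zeta function, and we build the tests from products of its shifts.

\medskip
Let $\Delta(d,N)$ be the infimum of $\|\id+\MLP_2-\MLP_1\|$ over all pairs of width $N$. This is the distance between the residual and residual-free families.

\begin{corollary}[Separation at equal width]\label{cor:equal}
Let $\kappa:=N/d\ge1$. Then
\begin{align*}
e^{-C\sqrt\kappa}&\le\Delta\le Ce^{-c\sqrt\kappa}&&\text{for GeGLU},\\
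e^{-C\kappa\log(2\kappa)}&\le\Delta\le Ce^{-c\kappa}&&\text{for SwiGLU},\\
\sqrt{\theta/(\theta+2\rho\kappa)}&\le\Delta&&\text{for $\relu^2$ and ReGLU}.
\end{align*}
\end{corollary}

So the two families have disjoint closures, and at a fixed expansion ratio the gap does not vanish as $d$ grows. At $N=4d$ it exceeds $14\%$ of the norm of the skip for $\relu^2$ and $10\%$ for ReGLU. We have not optimized the constants for the smooth gates, and those lower bounds are numerically very small at $N=4d$.

For the identity map, the factor $d$ and the logarithms multiply only within a single block.

\begin{proposition}[Two blocks]\label{prop:depth}
For GeGLU and SwiGLU there are residual-free MLPs $h_1:\R^d\to\R^{d+1}$ of width at most $2d+CL^2$ and $h_2:\R^{d+1}\to\R^d$ of width $2d$ with $\|h_2\circ h_1-\id\|\le\eps$.
\end{proposition}

\section{Discussion}

\paragraph{The role of biases.}
A bias lets a gate stay constant, and then $d$ units carry the identity exactly. The same holds if the inputs have a nonzero constant coordinate. The rates above therefore measure the cost of imitating a constant gate on centered Gaussian inputs. An invertible linear skip $Mx$ has the same rates, with $\eps$ rescaled by the extreme singular values of $M$, since $M^{\pm1}$ can be folded into $W_{\mathrm{down}}$.

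\paragraph{Normalization.}
After RMSNorm the MLP receives $\hat x=x/r$ with $r=|x|/\sqrt d$, so an argument at the origin says nothing. Our lower bounds still apply to moderate weights. Each gate satisfies $|rg(rz)-g(z)|\le2|r^2-1||z|$. Also $r$ is independent of $\hat x$, $\Ex(r^2-1)^2=2/d$, and $\Ex(a^\top\hat x)^2(b^\top\hat x)^2\le3|a|^2|b|^2$. Hence
\[
\|F(x)-F(\hat x)\|^2\le\frac{24}{d^2}\,\|W_{\mathrm{down}}\|_{\mathrm{op}}^2\sum_j|a_j|^2|b_j|^2 .
\]
If $N/d$, $\|W_{\mathrm{down}}\|_{\mathrm{op}}$, $|a_j|$ and $|b_j|$ are bounded in both blocks, the lower bounds of Corollary~\ref{cor:equal} thus hold for pre-norm blocks up to an additive $O(d^{-1/2})$.

\paragraph{Open problems.}
We do not know whether the factor $\log(2+L)$ in Theorem~\ref{thm:swiglu}(ii) can be removed for unrestricted weights. Normalized inputs with unrestricted weights are also not covered. Finally, our lower bounds concern replacing one block by one block. Proposition~\ref{prop:depth} shows that deeper replacements can obey a different law, which we have not determined.

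\appendix

\section{Proofs for Section~\ref{sec:setup}}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
Condition \eqref{eq:absorb} says that $F=\MLP_1-\MLP_2$ satisfies $\|F-\id\|\le\eps$. The width of $F$ is the sum of the two widths, which gives both lower bounds. Conversely, let $F$ attain $P(d,\eps)$. Then $\MLP_1=\MLP_2+F$ has width $N+P(d,\eps)$. If $2N\ge P(d,\eps)$, we may instead divide the units of $F$ between $\MLP_1$ and $-\MLP_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
Let $\mathrm{He}_m$ denote the probabilists' Hermite polynomial, or the Hermite tensor of order $m$ when its argument is a vector. Put $H_m:=\Ex[(F(x)-x)\otimes\mathrm{He}_m(x)]$, a tensor with one output slot and $m$ input slots. Put $f(z):=\tr(B(\varphi(z)-zI_d))$ and $f_m:=\int f\,\mathrm{He}_m\,d\gamma$. Since $f$ is odd, Parseval's identity gives
\begin{equation}\label{eq:parseval}
d\,\|F-\id\|^2=\sum_{m\ge0}\frac{\|H_m\|_F^2}{m!},\qquad
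\|f^\perp\|_{L^2(\gamma)}^2=\sum_{m\ge3\text{ odd}}\frac{f_m^2}{m!}.
\end{equation}

Fix an odd $m$. Only the odd part of a unit contributes to $H_m$. With $z=e^\top x$, that part is $u\bigl(\beta zE(sz)+(x^\top b^\perp)E(sz)\bigr)$. Since $x^\top b^\perp$ is independent of $z$, its contribution is
\[
u\otimes\Bigl(\alpha\beta\,e^{\otimes m}+\alpha'\sum_{i=1}^m e^{\otimes(i-1)}\otimes b^\perp\otimes e^{\otimes(m-i)}\Bigr).
\]
Here $\alpha=\int zE(sz)\,\mathrm{He}_m\,d\gamma$, and Gaussian integration by parts gives
\[
\alpha'=\int E(sz)\,\mathrm{He}_{m-1}\,d\gamma=\int G_s\,\mathrm{He}_m\,d\gamma .
\]

Apply $B$ to the output slot of $H_m$. Flatten the result into a square matrix $X_m$, with rows indexed by the first $(m+1)/2$ slots and columns by the rest. Then $\|X_m\|_F\le\|H_m\|_F$.

The trace of $X_m$ contracts the slots in pairs. A term in which $b^\perp$ is paired with $e$ vanishes. So the unit contributes $(\alpha\beta e+\alpha'b^\perp)^\top Bu$ to $\tr X_m$, and by \eqref{eq:profile} this is also its contribution to $f_m$. The term $-x$ contributes $-\tr B$ to both when $m=1$, and nothing otherwise. Hence $\tr X_m=f_m$.

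Each row of the unit's contribution to $X_m$ is a combination of two fixed tensors: $e^{\otimes(m+1)/2}$, and the sum of the tensors obtained from it by replacing one factor with $b^\perp$. The second vanishes for $\relu^2$. So $X_m$ has rank at most $\rho n$ for $m\ge3$, while $X_1$ has rank at most $d$. The inequality $|\tr X|^2\le\operatorname{rank}(X)\|X\|_F^2$ now gives $f_1^2\le d\|H_1\|_F^2$ and $f_m^2\le\rho n\|H_m\|_F^2$ for $m\ge3$. Substituting in \eqref{eq:parseval} proves the lemma.
\end{proof}

\section{Proofs for Section~\ref{sec:homog}}

\begin{proof}[Proof of Proposition~\ref{prop:homog}]
Write $z|z|=\alpha(z+r(z))$ with $r$ orthogonal to $z$ in $L^2(\gamma)$. Then $\alpha=\int|z|^3d\gamma=\sqrt{8/\pi}$ and $\|r\|_{L^2(\gamma)}^2=3/\alpha^2-1=\theta$.

The profile is a constant matrix times $z|z|$, so $\tr\varphi(z)=td\,(z+r(z))$ for some real $t$. Lemma~\ref{lem:profile} with $B=I_d$ gives
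\begin{equation}\label{eq:homog}
\|F-\id\|^2\ge(t-1)^2+t^2\,\frac{\theta d}{\rho n}\ge\frac{\theta d}{\theta d+\rho n},
\end{equation}
which is the lower bound.

For the upper bound, let $e_1,\dots,e_{Jd}$ be the union of $J=\lceil\eps^{-2}\rceil$ independent, uniformly random orthonormal bases. Put
\[
F(x):=\frac1{J\alpha}\sum_je_j\,(e_j^\top x)|e_j^\top x|=x+\frac1J\sum_je_j\,r(e_j^\top x).
\]
Since $z|z|=\relu^2(z)-\relu^2(-z)$, this has width $2Jd$. The function $r$ contains only odd Hermite degrees $m\ge3$, so
\[
(e_i^\top e_j)\,\Ex\bigl[r(e_i^\top x)\,r(e_j^\top x)\bigr]\le\theta\,(e_i^\top e_j)^4 .
\]
For vectors from different bases, the mean of $(e_i^\top e_j)^4$ is $3/(d(d+2))$. The mean of $\|F-\id\|^2$ is therefore at most $\theta(1/J+3/d)\le4\theta\eps^2<\eps^2$.
\end{proof}

\section{Proofs for Section~\ref{sec:smooth}}

\subsection{Upper bounds (both activations)}\label{sec:upper}

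The function $zE(sz)=\frac12zg(sz)+\frac12zg(-sz)$ costs two units. Put $\psi(z):=E(2z)-2E(z)$. Then
\[
\psi(z)=2z\bigl(\Phi(2z)-\Phi(z)\bigr)\ \text{ for GELU},\qquad
\psi(z)=\frac{z\tanh(z/2)}{\cosh z}=D(z)-D(2z)\ \text{ for SiLU}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:swiglu}(i)]
Summing $\psi(2^jz)$ over $-R\le j<R$ gives \eqref{eq:dyadic}. Multiply its left side by $z$ and apply the result to every coordinate. This is an MLP of width $(4R+2)d$ and path norm $2^{R+1}d$. Since $0\le1-D(y)\le y^2/6$ and $|y|D(y)\le2$, the error in each coordinate is at most $4^{-R}|z|^3/6+2^{1-R}$. Its norm in $L^2(\gamma)$ is at most $3\cdot2^{-R}$. Take $R=\lceil\log_2(3/\eps)\rceil$.
\end{proof}

For both gates, $\psi$ is even and positive on $(0,\infty)$. It is analytic in the sector $|\arg z|\le\pi/8$, where $|\psi(z)|\le C|z|^2e^{-|z|/2}$. For $q\in\{0,2\}$ put $\psi_q(z):=z^q\psi(z)$ and $J_q:=\int_0^\infty\psi_q(z)\,dz/z>0$.

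\begin{lemma}\label{lem:quad}
For an integer $R\ge1$, let $S_q(z):=(RJ_q)^{-1}\sum_{|j|\le R^2}\psi_q(e^{j/R}z)$. For real $z\ne0$,
\[
|1-S_q(z)|\le C\min\bigl\{1,\ e^{-R}(|z|+|z|^{-1})\bigr\}.
\]
\end{lemma}

\begin{proof}
The function $y\mapsto\psi_q(e^y)$ is analytic and $O(e^{-|\operatorname{Re}y|})$ in the strip $|\operatorname{Im}y|\le\pi/8$. Its Fourier transform at $\omega$ is therefore $O(e^{-\pi|\omega|/8})$. By Poisson summation, the normalized sum over all $j\in\mathbb Z$ equals $1+O(e^{-\pi^2R/4})$, uniformly in $z$. The terms are nonnegative, so $0\le S_q\le C$. Since $\psi_q(z)\le C\min(|z|,|z|^{-1})$, the omitted terms contribute at most $Ce^{-R}(|z|+|z|^{-1})$.
\end{proof}

The function $zS_0(z)$ costs $O(R^2)$ units and differs from $z$ by at most $Ce^{-R}(1+z^2)$. Applying it to every coordinate with $R=\lceil L+C\rceil$ proves the upper bound in Theorem~\ref{thm:geglu}.

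\begin{proof}[Proof of Proposition~\ref{prop:depth}]
Since $g(z)-g(-z)=z$, a product of two coordinates costs two units. The function $S_2(z)/z$ is a combination of $O(R^2)$ functions $zE(sz)$. Let $h_1(x):=(x_1x,\ S_2(x_1)/x_1)$ and $h_2(y,y_0):=y_0y$. Then $h_2(h_1(x))=S_2(x_1)\,x$. By Lemma~\ref{lem:quad}, its squared error is at most $\int(1+z^2)(1-S_2(z))^2\,d\gamma\le Ce^{-R}$. Take $R=\lceil2L+C\rceil$.
\end{proof}

\subsection{A rank criterion}

In Sections~C.2 to C.5, $F$ is an MLP of width $n$ with $\|F-\id\|\le\eps\le\frac12$. Its image lies in the span of the $u_j$, so $\eps^2\ge1-n/d$ and $n\ge3d/4$. Let $k_0$ be a large absolute constant and put
\begin{equation}\label{eq:k}
k:=\max\{k_0,\lceil6n/d\rceil\},\qquad\text{so that}\qquad 6n\le kd\le Cn .
\end{equation}
It suffices to bound $k$ from below.

A \emph{test} is a function $\mu:(0,\infty)\to\R$ with $\|\mu\|_\dagger^2:=\int_0^\infty\mu(z)^2e^{z^2/2}dz<\infty$. Define
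\[
\tau(\mu):=\int_0^\infty\mu(z)\,z\,dz,\qquad\Lambda_\mu(s):=\int_0^\infty\mu(z)\,G_s(z)\,dz .
\]
Since $zE(sz)=\partial_s(sG_s(z))$, formula \eqref{eq:profile} gives
\begin{equation}\label{eq:tested}
\int_0^\infty\mu\varphi\,dz=\sum_ju_j\Bigl(\beta_j\,(s\Lambda_\mu)'(s_j)\,e_j+\Lambda_\mu(s_j)\,b_j^\perp\Bigr)^{\!\top}.
\end{equation}
As $\max(d,2n)\le kd$, Lemma~\ref{lem:profile} bounds the $L^2(\gamma)$ norm of $\tr(B(\varphi-zI_d))$ by $d\sqrt k\,\eps$. Applying Cauchy--Schwarz and taking the supremum over $\|B\|_{\mathrm{op}}\le1$ gives
\begin{equation}\label{eq:nuclear}
\Bigl\|\int_0^\infty\mu\varphi\,dz-\tau(\mu)I_d\Bigr\|_*\le2\,\|\mu\|_\dagger\,d\sqrt k\,\eps .
\end{equation}

\begin{lemma}\label{lem:rank}
Let $(\mu_{il})$ be a $k\times k$ array of tests with $\|\mu_{il}\|_\dagger\le K$. Suppose that $\mathbf\Lambda(s):=(\Lambda_{\mu_{il}}(s))$ has rank at most one for every $s>0$, and that all singular values of $T:=(\tau(\mu_{il}))$ are at least $\sigma$. Then $\eps\ge\sigma/(4Kk^{3/2})$.
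\end{lemma}

\begin{proof}
By \eqref{eq:tested}, the $kd\times kd$ matrix with blocks $\int\mu_{il}\varphi$ is
\[
X=\sum_j\Bigl((s\mathbf\Lambda)'(s_j)\otimes\beta_ju_je_j^\top+\mathbf\Lambda(s_j)\otimes u_j(b_j^\perp)^\top\Bigr).
\]
The derivative $(s\mathbf\Lambda)'$ is a limit of difference quotients of rank at most two, so it has rank at most two. Thus $X$ has rank at most $3n\le kd/2$. All $kd$ singular values of $T\otimes I_d$ are at least $\sigma$, so the Eckart--Young--Mirsky theorem gives $\|X-T\otimes I_d\|_*\ge\sigma kd/2$. Summing \eqref{eq:nuclear} over the $k^2$ blocks bounds the same norm by $2Kk^{5/2}d\eps$.
\end{proof}

\subsection{Lower bound for GeGLU}

Let $h(z):=e^{-z^2/2}$. We have $G_s(0)=G_s'(0)=G_s''(0)=0$ and $E''(z)=(2-z^2)h(z)/\sqrt{2\pi}$. Integration by parts gives $\tau(h^{(4)})=h''(0)=-1$ and
\[
\Lambda_{h^{(4)}}(s)=-\int_0^\infty h'G_s'''\,dz=\frac{s^2}{\sqrt{2\pi}}\int_0^\infty z(2-s^2z^2)\,e^{-(1+s^2)z^2/2}\,dz=\sqrt{\frac2\pi}\,\frac{s^2}{(1+s^2)^2}.
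\]
For $0<t\le1$ put $\nu_t(z):=-t^{-1}h^{(4)}(z/\sqrt t)$. A change of variables gives
\[
\tau(\nu_t)=1,\qquad\Lambda_{\nu_t}(s)=-\sqrt{\frac2\pi}\,\frac{ts^2}{(1+ts^2)^2},\qquad\|\nu_t\|_\dagger\le Ct^{-3/4}.
\]
Let $\delta:=k^{-1/2}$ and $t_i:=e^{-2\delta i}$ for $1\le i\le k$. Define
\[
\mu_{ii}:=\nu_{t_i},\qquad\mu_{il}:=\frac{\sqrt{t_it_l}}{t_i-t_l}\int_{t_l}^{t_i}\nu_t\,\frac{dt}t\quad(i\ne l).
\]
Then, with $D(0)=1$,
\[
\Lambda_{\mu_{il}}(s)=-\sqrt{\frac2\pi}\;\frac{s\sqrt{t_i}}{1+t_is^2}\cdot\frac{s\sqrt{t_l}}{1+t_ls^2},\qquad\tau(\mu_{il})=D\bigl(\delta(i-l)\bigr).
\]
The first matrix has rank one. Each $\mu_{il}$ is a positive mixture of the $\nu_t$ with $t\ge t_k$, of total mass $D(\delta(i-l))\le1$. So we may take $K=Ce^{3\sqrt k/2}$.

The matrix $T$ is Toeplitz. The Fourier transform of $D$ is $\widehat D(\omega)=\frac{\pi^2}2\cosh^{-2}(\pi\omega/2)$, which is positive. By Poisson summation, the symbol of $T$ at $\omega\in[-\pi,\pi]$ is
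\[
\frac1\delta\sum_{m\in\mathbb Z}\widehat D\Bigl(\frac{\omega+2\pi m}\delta\Bigr)\ge\frac1\delta\,\widehat D\Bigl(\frac\pi\delta\Bigr)\ge e^{-\pi^2\sqrt k}.
\]
This bounds the eigenvalues of $T$ from below. Since $\pi^2+\frac32<12$, Lemma~\ref{lem:rank} gives $\eps\ge ce^{-12\sqrt k}$. Hence $L^2\le Ck$, and \eqref{eq:k} completes the proof of Theorem~\ref{thm:geglu}.\qed

\subsection{Lower bound for SwiGLU: arbitrary weights}

We prove Theorem~\ref{thm:swiglu}(ii). Let $Z(v):=(1-4^{-v})\zeta(2v)$. The partial fraction expansion of $\tanh$ gives
\[
E(z)=\sum_{r\ge1\text{ odd}}\frac{2z^2}{z^2+\pi^2r^2}=-2\sum_{m\ge1}Z(m)\Bigl(-\frac{z^2}{\pi^2}\Bigr)^m,\qquad|z|<\pi .
\]
For a test $\mu$ supported in $(0,1)$, put $M(v):=(2v+1)^{-1}\int_0^1\mu(z)z^{2v+1}dz$. Then $\Lambda_\mu$ is real analytic on $(0,\infty)$, and
\begin{equation}\label{eq:mellin}
\tau(\mu)=M(0),\qquad\Lambda_\mu(s)=-2\sum_{m\ge1}Z(m)M(m)\Bigl(-\frac{s^2}{\pi^2}\Bigr)^m\quad(0<s<\pi).
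\end{equation}
We will prescribe $M$ and recover $\mu$. Write $v=t+\ii y$. Suppose that $M$ is analytic on the half-plane $t\ge-\frac34$, is real on the real axis, and satisfies there
\begin{equation}\label{eq:pw}
|(2v+1)M(v)|\le K/(1+|y|).
\end{equation}
Then $M$ comes from a test supported in $(0,1)$ with $\|\mu\|_\dagger\le CK$. This is the Paley--Wiener theorem, because
\[
\int_0^1\mu(z)z^{2v+1}dz=\int_0^\infty\mu(e^{-w})e^{-w/2}\,e^{-(2v+3/2)w}\,dw .
\]

\paragraph{Two estimates.}
We use the following classical facts \citep[Chapter~2]{titchmarsh1986}. The function $\xi(w)=(w-1)\pi^{-w/2}\Gamma(1+w/2)\zeta(w)$ is entire, positive on $\R$, and satisfies $\xi(w)=\xi(1-w)$. For $\operatorname{Re}w\ge\frac12$ we have $|(w-1)\zeta(w)|\le C|w|^2$. For real $w\ge\frac12$, the function $(w-1)\zeta(w)$ is at least $c$ and has bounded logarithmic derivative. Put
\[
\Xi(v):=(2v-1)\Gamma(v)Z(v)=\pi^v\,\xi(2v)\int_0^{\log4}e^{-vw}\,dw .
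\]
This function is entire and positive on $\R$. Let $t^*:=\max(t,\frac12-t)$, and for $b>0$ let
\[
\Pi(b,y):=\frac{|\Gamma(b+\ii y)|}{\Gamma(b)}=\prod_{r\ge0}\Bigl(1+\frac{y^2}{(b+r)^2}\Bigr)^{-1/2}.
\]
The facts above, used directly for $t\ge\frac14$ and through the functional equation for $t<\frac14$, give
\begin{align}
|\Xi(v)|&\le C(1+|v|)^2\,\Pi(t^*+1,y)\,\Xi(t),\label{eq:vert}\\
(\log\Xi)'(t)&=\sign(t)\log(2+|t|)+O(1).\label{eq:horiz}
\end{align}
The product formula shows that $\Pi$ increases with $b$, and hence that
\begin{equation}\label{eq:gamma}
\Pi(b,y)\le\Pi(b'-6,y)\le(1+y^2/b'^2)^{-3}\,\Pi(b',y)\qquad\text{if }0<b\le b'-6 .
\end{equation}

\paragraph{The tests.}
Let $p:=2k-2$, which is large by \eqref{eq:k}. For an absolute constant $C_0$ chosen below, define
\[
\Omega(v):=e^{-C_0pv}\prod_{i=0}^p\frac{(v+i)\,\Xi(v+i)}{\Gamma(v+3p)},\qquad M_j(v):=\frac{\Omega(v-j)}{Z(v)}\quad(0\le j\le p).
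\]
The factor $i=j$ cancels the denominator, since $v\,\Xi(v)/Z(v)=(2v-1)\Gamma(v+1)$. So $M_j$ is analytic for $t>-1$, and $\tau_j:=M_j(0)$ is nonzero. With $a:=3p-j\in[2p,3p]$,
\[
\frac{M_j(v)}{\tau_j}=e^{-C_0pv}\prod_{l=-j}^{p-j}Y_l(v),
\]
where
\[
Y_0(v):=\frac{(1-2v)\,\Gamma(v+1)\,\Gamma(a)}{\Gamma(v+a)},\qquad Y_l(v):=\frac{(v+l)\,\Xi(v+l)\,\Gamma(a)}{l\,\Xi(l)\,\Gamma(v+a)}\quad(l\ne0).
\]

Let $t\ge-\frac34$ and $l\ne0$. For $p\ge9$ we have $(t+l)^*+1\le t+a-6$. So \eqref{eq:vert}, and \eqref{eq:gamma} with $b'=t+a$, give
\[
|Y_l(v)|\le\frac{C(p+t)^9}{(1+|y|)^3}\cdot\frac{\Xi(t+l)\,\Gamma(a)}{\Xi(l)\,\Gamma(t+a)} .
\]
The last fraction equals $1$ at $t=0$. We have $(\log\Gamma)'(t+a)=\log(t+a)+O(1)$. By \eqref{eq:horiz}, the logarithmic derivative of the fraction is therefore at most $C$ for $t\ge0$, and is $O(\log p)$ for $-\frac34\le t\le0$. Hence
\[
|Y_l(v)|\le p^Ce^{C(t+1)}(1+|y|)^{-3}.
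\]
The same argument bounds $Y_0$, using $b=t+1$ in \eqref{eq:gamma} and the fraction $\Gamma(t+1)\Gamma(a)/\Gamma(t+a)$.

Multiply these $p+1$ bounds, and choose $C_0$ so large that the product with $e^{-C_0pt}$ decays at least like $e^{-t}$. Then $M_j$ satisfies \eqref{eq:pw} with $K=p^{Cp}|\tau_j|$. We obtain tests $\mu_0,\dots,\mu_p$ with
\[
\tau(\mu_j)=\tau_j,\qquad\|\mu_j\|_\dagger\le p^{Cp}|\tau_j| .
\]
Now $Z(m)M_j(m)=\Omega(m-j)$, and $\Omega$ vanishes at $0,-1,\dots,-p$. So \eqref{eq:mellin} and analytic continuation give
\begin{equation}\label{eq:shift}
\Lambda_{\mu_j}(s)=(-s^2/\pi^2)^j\,\Lambda_{\mu_0}(s)\qquad\text{for all }s>0 .
\end{equation}

\paragraph{The matrix $T$.}
From the definition,
\[
|\tau_j|=e^{C_0pj}\,\frac{j!\,(p-j)!}{\Xi(0)\,\Gamma(3p-j)^{p+1}}\prod_{l=-j}^{p-j}\Xi(l).
\]
The sequence $j!\,(p-j)!$ is log-convex. For $0<j<p$, estimate \eqref{eq:horiz} therefore gives
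\[
\frac{|\tau_{j-1}\tau_{j+1}|}{\tau_j^2}\ge\frac{\Xi(-j-1)}{\Xi(-j)}\cdot\frac{\Xi(p-j+1)}{\Xi(p-j)}\cdot\Bigl(1-\frac1{2p}\Bigr)^{p+1}\ge c\,(j+1)(p-j+1)\ge100,
\]
provided $k_0$ is large enough. Summing these second differences of $\log|\tau_j|$ gives
\[
|\tau_{i+l}|\le10^{-(i-l)^2}\,|\tau_{2i}\tau_{2l}|^{1/2}\qquad(0\le i,l<k).
\]
Put $\mu_{il}:=\mu_{i+l}/|\tau_{2i}\tau_{2l}|^{1/2}$. These tests have norm at most $p^{Cp}$, and $\mathbf\Lambda(s)$ has rank at most one by \eqref{eq:shift}. The matrix $T$ is symmetric with diagonal entries $\pm1$. In each row, the absolute values of the other entries sum to less than $\frac12$. So Lemma~\ref{lem:rank} applies with $\sigma=\frac12$ and gives $L\le Ck\log k$. Hence $k\ge cL/\log(2+L)$, and \eqref{eq:k} completes the proof.\qed

\subsection{Lower bound for SwiGLU: bounded path norm}

We prove Theorem~\ref{thm:swiglu}(iii). In this subsection constants may depend on $A$. Fix an integer $m\ge3A+3$. Fix a bounded test $\mu$ supported in $[\frac12,1]$ with $\tau(\mu)=1$ and $\int\mu(z)z^q\,dz=0$ for $q=0,2,3,\dots,m$. Put $\lambda(y):=\Lambda_\mu(e^y)$. We claim that
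\begin{equation}\label{eq:lambda}
|\lambda(y)|+|\lambda'(y)|\le Ce^{-m|y|},\qquad\int_\R\lambda\ne0 .
\end{equation}
For $y\le0$ the decay follows from \eqref{eq:mellin} and the vanishing moments. For $s=e^y\ge1$, use $E(z)=z/2-z/(e^z+1)$. On $[\frac12,1]$ it gives
\[
G_s(z)=\frac{sz^2}4-\frac{\pi^2}{12s}+O(e^{-s/3}),\qquad zE(sz)=\frac{sz^2}2+O(e^{-s/3}),
\]
and $\mu$ annihilates the main terms. This bounds $\lambda$ and $\lambda+\lambda'$. Finally,
\[
\lambda(y+\log2)-2\lambda(y)=\int\mu(z)\int_0^z\psi(e^yt)\,dt\,dz .
\]
Integrating over $y$ gives $-\int\lambda=J_0\,\tau(\mu)>0$, with $J_0$ as in Section~\ref{sec:upper}. This proves \eqref{eq:lambda}.

Let $Q(y)$ be the integral of $\varphi$ against the dilated test $e^{-2y}\mu(e^{-y}z)$. With $\eta_j:=\log s_j$, formula \eqref{eq:tested} reads
\begin{equation}\label{eq:Q}
Q(y)=\sum_ju_j\bigl(\lambda(y+\eta_j)\,b_j+\lambda'(y+\eta_j)\,\beta_je_j\bigr)^\top .
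\end{equation}
For $y\le0$, the dilated test has $\tau=1$ and norm at most $Ce^{-3y/2}$, so \eqref{eq:nuclear} gives $\|Q(y)-I_d\|_*\le Cd\sqrt k\,\eps\,e^{-3y/2}$. By \eqref{eq:lambda} we have $|\lambda(y)|+|\lambda'(y)|\le Ce^y$ on $\R$. For $y\ge0$, the path norm bound thus gives $\|Q(y)-I_d\|_*\le Cd\,\eps^{-A}e^y$. With $y_0:=-L/3$, the choice of $m$ turns both estimates into
\begin{equation}\label{eq:Qerr}
\|Q(y)-I_d\|_*\le Cd\sqrt{k\eps}\;e^{(m-1)|y-y_0|}\qquad(y\in\R).
\end{equation}

By \eqref{eq:lambda} there is $\omega_0>0$ such that the Fourier transform of $\lambda$ has modulus at least $c$ on $[-\omega_0,\omega_0]$. Put $\omega:=\omega_0/k$. For $|l|<k$, put $\chi_l(y):=e^{\ii l\omega y}$ and $\lambda_l:=\chi_l\lambda$. Let $w$ be the uniform probability density on $[-\pi/\omega,\pi/\omega]$. Let $K_l$ be the convolution of $w$ with all the $\lambda_{l'}$ such that $|l'|<k$ and $l'\ne l$. Then $\Psi:=K_l*\lambda_l$ does not depend on $l$. Since the weight $e^{(m-1)|y|}$ is submultiplicative,
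\begin{equation}\label{eq:K}
\int|K_l(y)|\,e^{(m-1)|y|}\,dy\le C^k .
\end{equation}
Put $X_l:=\bigl(K_l*(\chi_lQ)\bigr)(y_0)$, and let $X:=(X_{i-l})_{1\le i,l\le k}$.

A term $\lambda(y+\eta)$ in \eqref{eq:Q} contributes the scalar $e^{-\ii l\omega\eta}\,\Psi(y_0+\eta)$ to $X_l$. The Toeplitz matrix of these scalars has rank at most one. A term $\lambda'(y+\eta)$ contributes the derivative of that matrix in $\eta$, which has rank at most two. So $X$ has rank at most $3n\le kd/2$.

Now replace $Q$ by $I_d$. The blocks with $l\ne0$ vanish, because $w*\chi_l=0$. So $X$ becomes $\sigma I_{kd}$, where $\sigma=\prod_{l\ne0}\int\lambda_l$ and $|\sigma|\ge c^k$. By \eqref{eq:Qerr} and \eqref{eq:K}, the replacement changes each block by at most $C^kd\sqrt\eps$ in nuclear norm. As in Lemma~\ref{lem:rank}, we get $c^kkd/2\le k^2C^kd\sqrt\eps$. Hence $L\le Ck$, and \eqref{eq:k} completes the proof.\qed

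\subsection{Proof of Corollary~\ref{cor:equal}}

By Lemma~\ref{lem:price}, $\Delta<\eps$ implies $P(d,\eps)\le2\kappa d$, and $P(d,\eps)\le2\kappa d$ implies $\Delta\le\eps$. Also $\Delta\le1$, by taking all weights zero. Solving the bounds of Theorems~\ref{thm:geglu} and~\ref{thm:swiglu}(i),(ii) for $\eps$ gives the first two lines. The third is \eqref{eq:homog} with $n=2N$.\qed

\end{document}
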